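\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathsf{E}}
\newcommand{\rmC}{\mathrm{C}}
\newcommand{\Pe}{\mathrm{P}_{\mathrm{e}}^n}
\newcommand{\Qinv}{\mathrm{Q}_{\mathrm{inv}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calI}{\mathcal{I}}

\begin{document}

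\title{A Short Proof of Achievable Second-Order Asymptotics for the Two-User MAC with Additive Non-Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the two-user multiple access channel (MAC) whose additive noise is i.i.d.\ with unit second moment and finite sixth moment. Wang, Bai, Wu, and Zhou (2024) derived a second-order achievable rate region for this channel under spherical codebooks and joint nearest neighbor decoding. We give a short proof of their theorem based on two observations. First, a sum of wrong codewords has a uniformly distributed direction, so one spherical cap estimate bounds all three types of error. Second, the resulting bound depends on four independent scalar random variables, so the scalar Berry--Esseen theorem suffices to evaluate it. The proof needs no information densities, no estimates of output densities, and no multivariate limit theorem. It reduces the remainder at blocklength $n$ from $O(n^{1/4})$ to $O(\log n)$. Under the same assumptions, one more Gaussian integral shows that the third-order term $\frac12\log n+O(1)$ is achievable.
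\end{abstract}

\section{Introduction}

In a multiple access channel (MAC), several users send independent messages to one receiver. When the blocklength $n$ is limited, the capacity region alone does not tell which rates can be used at a given error probability. Second-order asymptotics supply the leading correction, of order $1/\sqrt n$~\cite{ppv}. For the two-user Gaussian MAC, a second-order achievable region was found by MolavianJazi and Laneman~\cite{ml} and by Scarlett, Martinez, and Guill\'en i F\`abregas~\cite{smg}. Yavas, Kostina, and Effros~\cite{yke} added the third-order term $\frac12\log n$ to the logarithms of the codebook sizes. More recently, Tan~\cite{tan} gave a matching second-order converse at the corner points, and Bao, Xu, and You~\cite{bxy} studied non-asymptotic bounds for codewords drawn from a ball.

These works assume Gaussian noise. Lapidoth~\cite{lapidoth} showed that Gaussian codebooks with nearest neighbor decoding keep their first-order rates under other noise of the same power. Scarlett, Tan, and Durisi~\cite{std} found the dispersion of this mismatched scheme for the point-to-point (P2P) channel. Wang, Bai, Wu, and Zhou~\cite{wbwz} then treated the MAC. Their main theorem~\cite[Theorem~1]{wbwz} gives a second-order achievable region for spherical codebooks and joint nearest neighbor (JNN) decoding, in which the noise enters through its second and fourth moments.

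The proof in~\cite{wbwz} rests on two substantial results from the Gaussian theory. The first is a uniform bound on the ratio between the output density of a Gaussian MAC with spherical inputs and an i.i.d.\ Gaussian density~\cite{ml},~\cite[Lemma~1]{yke}. This bound is delicate when both messages are wrong, because a sum of two spherical codewords does not lie on a fixed sphere. The second is a Berry--Esseen theorem for functions of random vectors~\cite[Prop.~1]{ml}, which is built on the multivariate Berry--Esseen theorem. We show that neither result is needed.

\subsection{Main Contributions}

We prove~\cite[Theorem~1]{wbwz} for the same codebooks and decoder and under the same assumptions: the noise is i.i.d.\ with unit second moment and finite sixth moment. The argument has two parts.

First, a wrong codeword, or a sum of two wrong codewords, causes an error only if it falls in a certain ball. We enlarge this ball to the cone that it subtends at the origin. Membership in the cone depends only on direction, and the direction is uniform in all three error events. The distribution of the length of the sum, which is the obstacle mentioned above, is never used.

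Second, the three cones are determined up to rotation by the noise energy and three cosines. These four variables are exactly independent, and each is nearly Gaussian. They can therefore be replaced by Gaussian variables one at a time.

The only limit theorem that we quote is the classical scalar Berry--Esseen theorem. The proof gives the remainder $O(\log n)$ in place of $O(n^{1/4})$. A short addition gives the achievable third-order term $\frac12\log n+O(1)$, a refinement that was left open in~\cite[Section~VI]{wbwz}. We do not revisit the separate results of~\cite{wbwz} on successive interference cancellation and random access.

The ingredients have earlier sources. The use of cones and caps is due to Shannon~\cite{shannon}. Rotational symmetry is exploited for non-Gaussian noise in~\cite{lapidoth}, and the P2P ensemble converse in~\cite{std} expands a cap probability in the energies of the noise and the output. Angles are also used for fading channels in~\cite{ydkp,kp}, where the decoder itself is based on angles or projections. The independence of our three cosines is a small case of Bartlett's decomposition~\cite{bartlett}. The inner product of the two codewords is approximated separately by a Gaussian variable in~\cite{yke}, where the remaining terms are handled by a multivariate theorem. Our contribution is to apply the cone bound to sums of codewords under the unchanged JNN decoder, and to combine it with these independent coordinates.

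\subsection{Organization for the Rest of the Paper}

Section~\ref{sec:problem} describes the model. Section~\ref{sec:results} states the results and compares the proof with earlier ones. Section~\ref{sec:proof} contains the proofs, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}
\label{sec:problem}

\subsection*{Notation}

Logarithms are natural and $[m]:=\{1,\ldots,m\}$. The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Inequalities between vectors hold in every coordinate, $\bone:=(1,1,1)^{\mathrm T}$, and $\ind\{\cdot\}$ is an indicator. The standard Gaussian cumulative distribution function (cdf) is $\Phi$, and $\bN$ is a standard Gaussian vector in $\bbR^4$. A random vector is \emph{rotation invariant} if every orthogonal transformation preserves its distribution.

\subsection{System Model and Code Definition}

Fix powers $P_1,P_2>0$. The messages $W_1\in[M_1]$ and $W_2\in[M_2]$ are uniform, and the receiver observes
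\begin{align}
Y^n=X_1^n(W_1)+X_2^n(W_2)+Z^n .
\end{align}
The messages, the codebooks, and the noise are mutually independent. The entries of $Z^n$ are i.i.d.\ copies of a random variable $Z$ with
\begin{align}
\bbE[Z^2]=1,\qquad \xi:=\bbE[Z^4],\qquad \bbE[Z^6]<\infty. \label{eq:moments}
\end{align}
The noise need not have mean zero or a density, and $\xi=1$ is allowed.

\begin{definition}
In the spherical $(n,M_1,M_2,P_1,P_2)$-JNN code, the codewords $X_j^n(w)$, $j\in[2]$, $w\in[M_j]$, are independent, and $X_j^n(w)$ is uniform on the sphere of radius $\sqrt{nP_j}$ about the origin of $\bbR^n$. The decoder returns a pair $(\hat W_1,\hat W_2)$ that minimizes $\|Y^n-X_1^n(w_1)-X_2^n(w_2)\|$ over $[M_1]\times[M_2]$, with ties broken arbitrarily.
\end{definition}

\subsection{Performance Metric}

As in~\cite{lapidoth,std,wbwz}, we study the ensemble error probability
\begin{align}
\Pe:=\Pr\{(\hat W_1,\hat W_2)\neq(W_1,W_2)\},
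\end{align}
in which the codebooks are random as well as the messages and the noise.

\section{Main Results and Discussions}
\label{sec:results}

\subsection{Preliminaries}

The index $3$ stands for the two users together, so that $P_3:=P_1+P_2$ and $M_3:=M_1M_2$. With $\rmC(P):=\frac12\log(1+P)$, define the column vectors
\begin{align}
\bC:=(\rmC(P_i))_{i\in[3]},\qquad \log\bM:=(\log M_i)_{i\in[3]}.
\end{align}
The dispersion matrix $\bV=\bV(P_1,P_2)$ of~\cite{wbwz} has entries
\begin{align}
V_{ik}=\frac{(\xi-1)P_iP_k+4D_{ik}}{4(1+P_i)(1+P_k)},\qquad
(D_{ik}):=\begin{bmatrix}P_1&0&P_1\\0&P_2&P_2\\P_1&P_2&P_3+P_1P_2\end{bmatrix}.
\end{align}
Put $\kappa:=\sqrt{\xi-1}$. Multiplying out shows that $\bV=\bA\bA^{\mathrm T}$, where
\begin{align}
\bA:=\operatorname{diag}\Big(\frac1{1+P_1},\frac1{1+P_2},\frac1{1+P_3}\Big)
\begin{bmatrix}
\kappa P_1/2&\sqrt{P_1}&0&0\\
\kappa P_2/2&0&\sqrt{P_2}&0\\
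\kappa P_3/2&\sqrt{P_1}&\sqrt{P_2}&\sqrt{P_1P_2}
\end{bmatrix}. \label{eq:A}
\end{align}
The last three columns of $\bA$ are linearly independent, so $\bV$ is positive definite. Let $\bS=(S_1,S_2,S_3)^{\mathrm T}:=\bA\bN\sim\mathcal N(\mathbf 0,\bV)$, and define
\begin{align}
\Psi(\ba):=\Pr\{\bS\le\ba\}=\Pr\{\ba+\bA\bN\ge\mathbf 0\},\qquad
\Qinv(\bV,\varepsilon):=\{\ba\in\bbR^3:\Psi(\ba)\ge1-\varepsilon\}. \label{eq:Psi}
\end{align}
This is the usual definition of $\Qinv$~\cite{yke}. The display that introduces $\Qinv$ in~\cite{wbwz} prints $\bS\ge\ba$, but the second-order regions there are derived with the convention~\eqref{eq:Psi}.

\subsection{Two-User MAC}

\begin{theorem}
\label{thm:main}
Assume~\eqref{eq:moments}, and fix $P_1,P_2>0$ and $\varepsilon\in(0,1)$. There are constants $c>0$ and $n_0$, depending only on $P_1$, $P_2$, $\varepsilon$, and the noise distribution, such that the spherical JNN code satisfies $\Pe\le\varepsilon$ whenever $n\ge n_0$ and
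\begin{align}
\log\bM\in n\bC-\sqrt n\,\Qinv(\bV,\varepsilon)-(c\log n)\bone. \label{eq:main}
\end{align}
\end{theorem}

The proof is given in Sections~\ref{sec:lemmas} and~\ref{sec:proofmain}. Increasing the coordinates of a point of $\Qinv(\bV,\varepsilon)$ keeps it in that set. Hence Theorem~\ref{thm:main} implies the same statement with remainder $O(n^{1/4})\bone$, which is~\cite[Theorem~1]{wbwz}. The constants are uniform over the whole region.

Evaluating the same error bound more carefully gives the following refinement.

\begin{theorem}
\label{thm:third}
Assume~\eqref{eq:moments} and fix $P_1,P_2>0$. Given $(n,M_1,M_2)$, define $\bb\in\bbR^3$ by
\begin{align}
\log\bM=n\bC-\sqrt n\,\bb+\big(\tfrac12\log n\big)\bone. \label{eq:b}
\end{align}
There is a constant $B'$, depending only on $P_1$, $P_2$, and the noise distribution, such that for all $n\ge4$ and all $M_1,M_2$, the spherical JNN code satisfies
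\begin{align}
\Pe\le1-\Psi(\bb)+\frac{B'}{\sqrt n}. \label{eq:uniform}
\end{align}
Moreover, for each $\varepsilon\in(0,1)$ there are constants $c'$ and $n_0'$ such that $\Pe\le\varepsilon$ whenever $n\ge n_0'$ and
\begin{align}
\log\bM\in n\bC-\sqrt n\,\Qinv(\bV,\varepsilon)+\big(\tfrac12\log n-c'\big)\bone. \label{eq:third}
\end{align}
\end{theorem}

The proof is given in Section~\ref{sec:proofthird}. For standard Gaussian noise, \eqref{eq:third} recovers~\cite[Theorem~2]{yke}. The bound~\eqref{eq:uniform} also describes the behavior near a fixed boundary point.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, let $R_1^*,R_2^*>0$ and $L_1,L_2\in\bbR$, and put $R_3^*:=R_1^*+R_2^*$ and $L_3:=L_1+L_2$. Suppose that $R_i^*\le\rmC(P_i)$ for all $i\in[3]$, with equality exactly on a nonempty set $\calI$. If
\begin{align}
\Pr\{S_i\le L_i\text{ for all }i\in\calI\}\ge1-\varepsilon,
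\end{align}
then the spherical JNN codes with $M_j=\lceil\exp(nR_j^*-\sqrt nL_j)\rceil$, $j\in[2]$, satisfy $\limsup_{n\to\infty}\Pe\le\varepsilon$.
\end{corollary}

Indeed, in~\eqref{eq:uniform} we have $b_i\to L_i$ for $i\in\calI$ and $b_i\to\infty$ otherwise. The sets $\calI=\{2\}$, $\{2,3\}$, $\{3\}$, $\{1,3\}$, and $\{1\}$ give the five cases of the corollary to~\cite[Theorem~1]{wbwz}.

\subsection{Comparison with Earlier Proofs}

The proof in~\cite[Section~IV]{wbwz} imports three results. Each is replaced here by a lemma that is proved in full.
\begin{itemize}
\item The output density bounds of~\cite{ml,yke} are replaced by Lemma~\ref{lem:cone}, which requires one elementary integral. The mismatched information densities, the auxiliary Gaussian channel, and the change of measure disappear with them.
\item The Berry--Esseen theorem for functions~\cite[Prop.~1]{ml}, applied in~\cite{wbwz} to six-dimensional sums, is replaced by Lemma~\ref{lem:normal}, which compares one-dimensional cdfs.
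\item The expansion of $\Qinv$ from~\cite{cek} is replaced by Lemma~\ref{lem:shift}, a direct proof of the one-sided version that is needed.
\end{itemize}
A third-order bound requires a factor $1/\sqrt n$ in the pairwise error probability. This factor comes from a separate estimate in~\cite{tt} for one user (see also~\cite{std}) and in~\cite[Lemma~6]{yke} for the Gaussian MAC. Here it is already present in Lemma~\ref{lem:cone}.

\section{Proof of the Achievable Rate Regions (Theorems~\ref{thm:main} and~\ref{thm:third})}
\label{sec:proof}

\subsection{Lemmas}
\label{sec:lemmas}

Throughout, $n\ge4$. We use two textbook facts. The first is the Berry--Esseen theorem~\cite[Section~XVI.5]{feller}: for $n$ i.i.d.\ real random variables with mean $0$, variance $1$, and third absolute moment $\beta<\infty$, the cdf of their sum divided by $\sqrt n$ is everywhere within $3\beta/\sqrt n$ of $\Phi$. The second is that the inner product of a fixed unit vector and a uniform unit vector in $\bbR^d$ has density
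\begin{align}
f_d(s)=\gamma_d(1-s^2)^{(d-3)/2}\quad(|s|<1),\qquad
\gamma_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\le\sqrt{\frac{d-1}{2\pi}}. \label{eq:density}
\end{align}
The inequality follows from $\Gamma(x+\frac12)^2\le\Gamma(x)\Gamma(x+1)=x\Gamma(x)^2$.

The first lemma covers all three types of decoding error.

\begin{lemma}[Cone bound]
\label{lem:cone}
Let $\bar X^n$ be rotation invariant in $\bbR^n$. For every nonzero $y^n\in\bbR^n$ and every $\rho\in(0,1)$,
\begin{align}
\Pr\{\|y^n-\bar X^n\|\le\rho\|y^n\|\}\le\frac{\rho^{n-1}}{\sqrt{n(1-\rho^2)}}.
\end{align}
\end{lemma}

\begin{proof}
Put $\tau:=\sqrt{1-\rho^2}$. On the event in question, $\bar X^n\neq0$ and
\begin{align}
2\langle\bar X^n,y^n\rangle\ge\|\bar X^n\|^2+\tau^2\|y^n\|^2\ge2\tau\|\bar X^n\|\|y^n\|.
\end{align}
Thus the cosine of the angle between $\bar X^n$ and $y^n$ is at least $\tau$. Given $\bar X^n\ne0$, the direction of $\bar X^n$ is uniform. By~\eqref{eq:density}, the probability is at most
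\begin{align*}
\int_\tau^1f_n(s)\,\mathrm ds\le\int_\tau^1\frac s\tau f_n(s)\,\mathrm ds
=\frac{\gamma_n\,\rho^{n-1}}{(n-1)\tau}\le\frac{\rho^{n-1}}{\sqrt n\,\tau}.\qquad\qedhere
\end{align*}
\end{proof}

Let $X_1^n$ and $X_2^n$ be the transmitted codewords. We describe the shape of the triple $(Z^n,X_1^n,X_2^n)$ by a vector $\bU=(U_0,U_1,U_2,U_3)^{\mathrm T}$. Let $\Theta_0:=Z^n/\|Z^n\|$, or a fixed unit vector if $Z^n=0$, and write
\begin{align}
\|Z^n\|^2&=n(1-\kappa U_0), \label{eq:U0}\\
X_j^n&=\sqrt{nP_j}\Big(U_j\Theta_0+\sqrt{1-U_j^2}\,\Theta_j\Big),\quad j\in[2], \label{eq:Uj}\\
U_3&:=\langle\Theta_1,\Theta_2\rangle, \label{eq:U3}
\end{align}
where $\Theta_1$ and $\Theta_2$ are unit vectors orthogonal to $\Theta_0$. If $\kappa=0$, then $\|Z^n\|^2=n$ almost surely, and we take $U_0\sim\mathcal N(0,1/n)$ independent of everything else. Put $\bT:=\sqrt n\,\bU$.

\begin{lemma}[Normal approximation]
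\label{lem:normal}
There is a constant $B$, depending only on the noise distribution, such that for every closed convex set $\calD\subseteq\bbR^4$,
\begin{align}
|\Pr\{\bT\in\calD\}-\Pr\{\bN\in\calD\}|\le\frac B{\sqrt n}.
\end{align}
\end{lemma}

\begin{proof}
Condition on $Z^n$. For $j\in[2]$, the variable $U_j$ has density $f_n$. By invariance under the orthogonal maps that fix $\Theta_0$, the vector $\Theta_j$ is independent of $U_j$ and uniform on the unit sphere of $\Theta_0^\perp$. The two codewords are independent, so $(U_1,U_2,U_3)$ has the product density $f_n\otimes f_n\otimes f_{n-1}$. This density does not depend on $Z^n$. Hence $T_0,T_1,T_2,T_3$ are independent.

Next, the cdf of each $T_j$ is uniformly within $O(n^{-1/2})$ of $\Phi$. If $\kappa>0$, then $T_0=\sum_{k=1}^n(1-Z_k^2)/(\kappa\sqrt n)$, and the Berry--Esseen theorem applies because $\bbE[Z^6]<\infty$. If $\kappa=0$, then $T_0$ is standard Gaussian.

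For $j\in[3]$ the claim is classical (see~\cite{df} for a sharper bound), and it can be checked as follows. The density of $U_j$ is $f_d$ with $d\in\{n-1,n\}$, which is even and nonincreasing on $[0,1)$. The cdf $G$ of $T_j$ is therefore concave on $[0,\infty)$ with $G(0)=\frac12$. Together with symmetry, this gives $|G(x)-G(\lambda x)|\le1-\lambda$ for $0<\lambda\le1$, and so $|G(x/r)-G(x)|\le|r-1|$ for all $r>0$. Let $R>0$ be independent of $T_j$ with $nR^2\sim\chi^2_d$. By polar decomposition, $RT_j$ is distributed as one coordinate of a standard Gaussian vector in $\bbR^d$. Thus
\begin{align}
|\Phi(x)-G(x)|=\big|\bbE[G(x/R)]-G(x)\big|\le\bbE|R-1|\le\bbE|R^2-1|\le\frac{\sqrt{2d}+1}{n}.
\end{align}

Finally, replace the four coordinates of $\bT$ by independent standard Gaussian variables, one at a time. When three coordinates are fixed, the section of $\calD$ in the fourth is an interval. Each replacement therefore changes the probability of $\calD$ by at most twice the uniform distance between the two cdfs.
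\end{proof}

The last lemma converts a small rate backoff into a margin in the error probability.

\begin{lemma}[Rate backoff]
\label{lem:shift}
For each $\varepsilon\in(0,1)$ there is $p>0$ such that $\Psi(\ba+s\bone)\ge1-\varepsilon+ps$ for all $\ba\in\Qinv(\bV,\varepsilon)$ and all $s\in[0,1]$.
\end{lemma}

\begin{proof}
Choose $r>0$ with $\Pr\{\bS\notin[-r,r]^3\}<\min\{\varepsilon/2,1-\varepsilon\}$. Let $p\in(0,\varepsilon/2]$ be a lower bound for the density of $\bS$ on the cube $[-r-1,r+1]^3$. Let $a_i$ be the smallest coordinate of $\ba$. Since $\Psi(\ba)\ge1-\varepsilon$, we have $a_i\ge-r$. If $a_i\ge r$, then already $\Psi(\ba)\ge1-\varepsilon/2$. Otherwise, consider the box whose $i$-th side is $(a_i,a_i+s]$ and whose other two sides are $[-r-1,-r]$. It has volume $s$, lies in the cube, and is contained in $\{\bx\le\ba+s\bone\}\setminus\{\bx\le\ba\}$. Hence $\Psi(\ba+s\bone)\ge\Psi(\ba)+ps$.
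\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (Second-Order Region)}
\label{sec:proofmain}

Put $X_3^n:=X_1^n+X_2^n$ and, for $i\in[3]$,
\begin{align}
Y_i^n:=X_i^n+Z^n,\qquad \rho_i:=\|Z^n\|/\|Y_i^n\|.
\end{align}

\subsubsection{Step 1: expand the ratios $\rho_i$}
By \eqref{eq:U0}--\eqref{eq:U3},
\begin{align}
\tfrac1n\langle X_j^n,Z^n\rangle&=\sqrt{P_j(1-\kappa U_0)}\,U_j,\quad j\in[2],\\
\tfrac1n\langle X_1^n,X_2^n\rangle&=\sqrt{P_1P_2}\Big(U_1U_2+\sqrt{(1-U_1^2)(1-U_2^2)}\,U_3\Big).
\end{align}
Thus $\frac1n\|Y_i^n\|^2$ and $\rho_i$ are functions of $\bU$ that do not depend on $n$ and are smooth near the origin. There,
\begin{align}
\tfrac1n\|Y_j^n\|^2&=1+P_j-\kappa U_0+2\sqrt{P_j}\,U_j+O(\|\bU\|^2),\quad j\in[2],\\
\tfrac1n\|Y_3^n\|^2&=1+P_3-\kappa U_0+2\sqrt{P_1}\,U_1+2\sqrt{P_2}\,U_2+2\sqrt{P_1P_2}\,U_3+O(\|\bU\|^2).
\end{align}
At the origin, $\rho_i=(1+P_i)^{-1/2}\in(0,1)$. Take logarithms, use~\eqref{eq:U0}, and compare with~\eqref{eq:A}. We obtain $\delta>0$ such that, for $\|\bU\|\le\delta$, each $\rho_i$ lies in a fixed compact subinterval of $(0,1)$ and
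\begin{align}
-\log\rho_i=\rmC(P_i)+(\bA\bU)_i+O(\|\bU\|^2). \label{eq:taylor}
\end{align}
The number $\delta$, the subinterval, and the implied constant depend only on $(P_1,P_2,\xi)$.

\subsubsection{Step 2: bound the conditional error probability}
The argument is the same for every message pair, so let $(1,1)$ be sent. An error requires a pair $(w_1,w_2)\ne(1,1)$ with
\begin{align}
\|Y^n-X_1^n(w_1)-X_2^n(w_2)\|\le\|Z^n\|. \label{eq:error}
\end{align}
Say that the pair has type $j\in[2]$ if only $w_j$ differs from $1$, and type $3$ if both do. There are at most $M_i$ pairs of type $i$. For such a pair, \eqref{eq:error} reads $\|Y_i^n-\bar X^n\|\le\rho_i\|Y_i^n\|$, where $\bar X^n$ is the wrong codeword or the sum of the two wrong codewords. In each case, $\bar X^n$ is rotation invariant and independent of $(Z^n,X_1^n,X_2^n,\bU)$.

Condition on these variables and suppose that $\|\bU\|\le\delta$. By the union bound and Lemma~\ref{lem:cone}, the error probability is at most
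\begin{align}
\sum_{i=1}^3\frac{M_i\,\rho_i^{n}}{\sqrt n}\cdot\frac1{\rho_i\sqrt{1-\rho_i^2}}.
\end{align}
The second factor is bounded by Step~1. With $\bb$ as in~\eqref{eq:b}, the first factor equals $\exp\big(-\sqrt n(\bb+\bA\bT)_i+O(\|\bT\|^2)\big)$ by~\eqref{eq:taylor}. Hence there is $K\ge1$, depending only on $(P_1,P_2,\xi)$, such that
\begin{align}
\Pr\{\text{error}\mid\bT\}\le\exp\Big(K(1+\|\bT\|^2)-\sqrt n\min_{i\in[3]}(\bb+\bA\bT)_i\Big)
\quad\text{when }\|\bT\|\le\delta\sqrt n. \label{eq:key}
\end{align}

\subsubsection{Step 3: apply the normal approximation}
Take $c:=5K+1$ and $s:=(\log n)/\sqrt n$, so that $s\in[0,1]$. Condition~\eqref{eq:main} says that $\bb=\ba+(c+\frac12)s\bone$ for some $\ba\in\Qinv(\bV,\varepsilon)$. Consider the closed convex set
\begin{align}
\calD:=\Big\{\bt\in\bbR^4:\ \ba+s\bone+\bA\bt\ge\mathbf 0,\ \ \max_j|t_j|\le\sqrt{\log n}\Big\}.
\end{align}
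If $\bT\in\calD$, then $\|\bT\|^2\le4\log n\le\delta^2n$ for large $n$, and the exponent in~\eqref{eq:key} is at most $5K\log n-(c-\frac12)\log n=-\frac12\log n$. Therefore
\begin{align}
\Pe&\le\Pr\{\bT\notin\calD\}+\frac1{\sqrt n}\\
&\le1-\Psi(\ba+s\bone)+\frac{B+9}{\sqrt n} \label{eq:fin1}\\
&\le\varepsilon-\frac{p\log n}{\sqrt n}+\frac{B+9}{\sqrt n}, \label{eq:fin2}
\end{align}
where~\eqref{eq:fin1} uses Lemma~\ref{lem:normal} and the bound $\Pr\{|N_j|>\sqrt{\log n}\}\le2/\sqrt n$ for each of the four coordinates, and~\eqref{eq:fin2} uses Lemma~\ref{lem:shift}. The last line is at most $\varepsilon$ for all $n\ge n_0$, with $n_0$ independent of $\ba$. This proves Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:third} (Third-Order Refinement)}
\label{sec:proofthird}

We integrate~\eqref{eq:key} instead of comparing it with a threshold. Let $\ell_i(\bt):=(\bb+\bA\bt)_i$. Define $h(\bt):=1$ for $\|\bt\|>\delta\sqrt n$, and otherwise
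\begin{align}
h(\bt):=\min\Big\{1,\exp\Big(K(1+\|\bt\|^2)-\sqrt n\min_i\ell_i(\bt)\Big)\Big\}.
\end{align}
The exponent is convex in $\bt$, so $\{h\le v\}$ is closed and convex for each $v\in(0,1)$. By~\eqref{eq:key} and Lemma~\ref{lem:normal},
\begin{align}
\Pe\le\bbE[h(\bT)]=\int_0^1\Pr\{h(\bT)>v\}\,\mathrm dv\le\bbE[h(\bN)]+\frac B{\sqrt n}.
\end{align}
Let $\theta:=1/(4K)\in(0,1)$. The inequality $\min\{1,x\}\le x^\theta$, familiar from Gallager's bound~\cite{gallager}, gives
\begin{align}
h(\bt)\le\ind\{\|\bt\|>\delta\sqrt n\}+\ind\Big\{\min_i\ell_i(\bt)<0\Big\}
+\sum_{i=1}^3e^{(1+\|\bt\|^2)/4}\,e^{-\theta\sqrt n\,\ell_i(\bt)}\,\ind\{\ell_i(\bt)\ge0\}.
\end{align}
At $\bt=\bN$, the first term has mean at most $4/(\delta^2n)$ by Markov's inequality, and the second has mean $1-\Psi(\bb)$. For the sum, note that $e^{\|\bt\|^2/4}$ times the density of $\bN$ equals four times the density of $\sqrt2\,\bN$. The variable $\ell_i(\sqrt2\,\bN)$ is Gaussian with variance $2V_{ii}$, so its density is at most $(4\pi V_{ii})^{-1/2}$. The mean of the $i$-th summand is therefore at most
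\begin{align}
\frac{4e^{1/4}}{\sqrt{4\pi V_{ii}}}\int_0^\infty e^{-\theta\sqrt n\,x}\,\mathrm dx=\frac{2e^{1/4}}{\theta\sqrt{\pi V_{ii}\,n}}.
\end{align}
This bound does not depend on $\bb$, which proves~\eqref{eq:uniform}.

Finally, take $c':=B'/p$, with $p$ from Lemma~\ref{lem:shift}, and let $n\ge\max\{4,(c')^2\}$. Condition~\eqref{eq:third} says that $\bb=\ba+(c'/\sqrt n)\bone$ for some $\ba\in\Qinv(\bV,\varepsilon)$. Lemma~\ref{lem:shift} gives $\Psi(\bb)\ge1-\varepsilon+B'/\sqrt n$, and~\eqref{eq:uniform} then gives $\Pe\le\varepsilon$. This proves Theorem~\ref{thm:third}.

\section{Conclusion}
\label{sec:conclusion}

We gave a short proof of the second-order achievable region of Wang, Bai, Wu, and Zhou for the two-user MAC with spherical codebooks, JNN decoding, and i.i.d.\ noise with finite sixth moment. One cone bound controls all three error events, and four independent coordinates reduce the normal approximation to one dimension. The same error bound yields the achievable third-order term $\frac12\log n+O(1)$.

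Two questions are not addressed here. The first is an ensemble converse for non-Gaussian noise, since we prove only achievability. The second is the random access channel of~\cite{yke,wbwz}. Its codewords are concatenations of spherical blocks and are rotation invariant only within each block, so it calls for a blockwise form of Lemma~\ref{lem:cone}.

\end{document}
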